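# Time-Message Tradeoffs for Distributed Minimum Spanning Trees with Distinct Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the message complexity of the minimum spanning tree (MST) problem in the synchronous $KT_0$ CONGEST model, under the customary assumption that edge weights are distinct. The network has $n$ nodes, $m$ edges and diameter $D$, and $n$ is known. Pandurangan, Robinson, and Scquizzato gave an algorithm with $\tilde O(D+\sqrt n)$ rounds and $\tilde O(m)$ messages, which is optimal in both measures when weights may be tied.

We show that with distinct weights no Monte Carlo algorithm is optimal in both measures. Although $\tilde O(n)$ messages suffice, the worst-case message complexity of algorithms that run in $\tilde O(D+\sqrt n)$ rounds is $\tilde\Theta(\min\{m,n^{3/2}\})$. We also determine the tradeoff in a polynomial range of parameters. If $\alpha^{3/2}n^{5/4}\le m\le n^{3/2}/\alpha^6$, the message complexity for $\tilde O(\alpha(D+\sqrt n))$ rounds is $\tilde\Theta(m/\alpha)$.

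Both lower bounds are obtained on networks of diameter at most $\sqrt n$ and allow arbitrary local computation. Their main ingredient is a new inequality for multiparty protocols on randomly partitioned inputs.

## 1 Introduction

Distributed MST algorithms are compared by two costs, rounds and messages. Gallager, Humblet, and Spira [9] achieved $O(m+n\log n)$ messages with $O(n\log n)$ rounds. Kutten and Peleg [17] achieved $\tilde O(D+\sqrt n)$ rounds with more messages, and this running time is optimal up to polylogarithmic factors [21, 6]. Pandurangan, Robinson, and Scquizzato [20] then obtained $\tilde O(D+\sqrt n)$ rounds and $\tilde O(m)$ messages together, and Elkin [7] did so deterministically. In view of the $\Omega(m)$ message lower bound of Kutten et al. [16], MST is said to be *singularly optimal*: a single algorithm is best in both measures.

Like much of the literature, [20] assumes that the weights are distinct. For algorithms that can afford a message on every edge this is harmless, since neighbors can exchange identifiers and use them to break ties. The lower bound graph of [20], however, gives the same weight to all the edges responsible for the $\Omega(m)$ bound.

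These ties are necessary. A distinct weight is a name for an edge that both endpoints know from the start. Such names are all that the sketching technique of King, Kutten, and Thorup [14] requires, so with distinct weights $\tilde O(n)$ messages suffice. This raises the following question.

> *Is MST singularly optimal when the weights are distinct? If it is not, how many messages does a given running time cost?*

### 1.1 Model and Definitions

The network is a simple connected graph $G=(V,E)$ with hop diameter $D$. The weights $w(e)$ are distinct integers in $[1,n^{c_0}]$, for a constant $c_0\ge5$. Each node initially knows $n$, its own identifier, and the weights of its incident edges. It does not know the identifiers of its neighbors. This is the $KT_0$ model; in the $KT_1$ model it would know them.

All nodes start together. In each round a node may send $O(\log n)$ bits over each incident edge. At the end, each node outputs its incident MST edges. A Monte Carlo algorithm may fail with probability at most $1/4$, and a Las Vegas algorithm is always correct. Our algorithms use private coins, while our lower bounds also allow shared coins.

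The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $n$. "With high probability" (w.h.p.) means with probability $1-n^{-C}$ for any desired constant $C$.

### 1.2 Our Results

**Lower Bound.** Our main result (Theorem 2) is that finishing in $\alpha D$ rounds requires $\Omega(m/(\alpha\log n))$ messages. It holds when $1\le\alpha\le cD$ and $2n\le m\le cn^2/(\alpha^6D)$, for a small constant $c$. Taking $D=\sqrt n$ shows that MST with distinct weights is not singularly optimal for Monte Carlo algorithms.

**Algorithms.** We show that $\tilde O(\alpha(D+\sqrt n))$ rounds can be achieved with $\tilde O(m/\alpha+\alpha^{1/2}n^{5/4})$ expected messages, and also with $\tilde O(\min\{m,n^{3/2}/\alpha\})$ expected messages, for $1\le\alpha\le\sqrt n$ (Theorem 1). The first bound matches the lower bound whenever

$$\alpha^{3/2}n^{5/4}\le m\le n^{3/2}/\alpha^6. \tag{1}$$

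This range is nonempty for all $1\le\alpha\le n^{1/30}$. The second bound matches the lower bound for $\alpha=1$ and every $m\ge 2n$.

**When $m$ Messages Are Necessary.** A single pair of equal weights restores the $\Omega(m)$ bound. Las Vegas algorithms with polynomial expected time need $\tilde\Omega(m)$ messages even with distinct weights (Section 4.2). The algorithm of [20] therefore remains optimal among Las Vegas algorithms.

| Weights | Rounds | Messages | Reference |
|---|---|---|---|
| Ties allowed | $\tilde O(D+\sqrt n)$ | $\tilde\Theta(m)$ | [16, 20] |
| Distinct | $\tilde O(n)$ | $\tilde O(n)$ | Theorem 1, following [14] |
| Distinct | $\tilde O(D+\sqrt n)$ | $\tilde\Theta(\min\{m,n^{3/2}\})$ | Corollary 1 |
| Distinct, in range (1) | $\tilde O(\alpha(D+\sqrt n))$ | $\tilde\Theta(m/\alpha)$ | Corollary 1 |

*Table 1: Monte Carlo MST in $KT_0$. Message bounds are worst case over networks with $n$ nodes and at most $m$ edges.*

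### 1.3 Other Related Work

**The $KT_1$ Model.** Following [14], Ghaffari and Kuhn [10] and Gmyr and Pandurangan [11] obtained optimal time with $\tilde O(\min\{m,n^{3/2}\})$ messages. Our second upper bound is the tradeoff of [11], implemented with weights in place of identifiers.

Recently, Izumi, Kitamura, and Masuzawa [12] obtained $\tilde O(n^\lambda D+n^{1-\kappa-\lambda}+n^{1-2\kappa+\lambda}+\sqrt n)$ rounds and $\tilde O(\min\{m,n^{1+\kappa}\})$ messages, for $0\le\lambda\le\kappa\le1/2$. For $\tilde O(\alpha(D+\sqrt n))$ rounds on all networks, this gives only $\tilde O(m)$ messages in range (1). Our first algorithm follows their plan: decompose a sampled graph, explore the cluster boundaries, and recover the remaining edges from sketches. Our sampling and its analysis are different.

These papers give upper bounds. Our lower bound concerns $KT_0$ with distinct weights, and we do not claim it for $KT_1$.

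**Edge Identifiers.** Bitton, Emek, Izumi, and Kutten [3] studied networks with unique edge identifiers. When messages have unbounded size, they construct a constant-stretch spanner in constant time with $O(n^{1+\epsilon})$ messages. Our lower bound also applies to broadcast, and shows that the resulting savings are unavailable in CONGEST.

**Communication Complexity.** Our use of cut-and-paste follows the $\ell_\infty$ lower bound of Bar-Yossef, Jayram, Kumar, and Sivakumar [2]. Layered graphs with one long edge appear in work on sketching spanners [8]. Randomly partitioned inputs were studied, for other purposes, in [5, 15].

## 2 High-Level Overview

Both bounds concern the cost of finding a sparse subgraph of small diameter. Once such a subgraph is known, the MST is cheap to compute.

**The Algorithm.** We sample a $1/\alpha$ fraction of the edges and cut the sample into clusters of radius $\tilde O(\alpha)$. Each node is close to a cluster boundary with probability $O(1/\alpha)$, so the nodes that are close can afford to explore all their edges. Few edges between clusters remain unexplored, and sketches find enough of them.

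**The Lower Bound.** The hard network is a ring of gadgets. Each gadget has $k=\Theta(\alpha)$ layers, many edges between consecutive layers, and one *shortcut* from its first layer to its last. A fast algorithm must use many shortcuts. To show that a shortcut is hard to recognize, we move an ordinary edge through the gadget, one endpoint at a time.

Suppose the algorithm communicates $\delta$ bits per edge. The standard information argument shows that one move changes the distribution of the execution by $O(\sqrt\delta)$. This gives only $\delta=\Omega(1/k^2)$.

We prove that the change is essentially $O(\delta)$ when the moving endpoint could be at any of many nodes (Lemma 5). This gives the tight bound $\delta=\Omega(1/k)$. The difficulty is that the inputs of those nodes are dependent, since exactly one of them holds the edge. Sketches exploit this very dependence.

## 3 Description and Analysis of the Algorithms

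### 3.1 Finding Outgoing Edges

We use linear graph sketches [1, 14, 12], with weights as edge names.

**Lemma 1.** *Let $E'\subseteq E$, where every node knows its incident edges in $E'$. Let $F\subseteq V$ be spanned by a rooted tree of depth $h$, and let $\partial F$ be the set of edges of $E'$ with exactly one endpoint in $F$.*

1. *W.h.p., $F$ can find the lightest edge of $\partial F$, or learn that there is none, in $\tilde O(h+1)$ rounds with $\tilde O(|F|)$ messages.*
2. *In $O(h+s)$ rounds and with $O(s|F|)$ messages, the nodes of $F$ can learn a list of at most $s$ weights, which is the list of weights of $\partial F$ whenever $|\partial F|\le s$.*

*Proof.* Work in a field of characteristic two and sufficiently large polynomial size. For a function $\varphi$, let each node sum $\varphi(w(e))$ over its edges in $E'$. Adding these values up the tree gives $\sum_{e\in\partial F}\varphi(w(e))$, because internal edges cancel.

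For part 1, the root broadcasts a threshold $\theta$ and a random field element $\xi$. Put $\varphi(y)=\xi^y$ for $y\le\theta$ and $\varphi(y)=0$ otherwise. Since weights are distinct, the sum is a nonzero polynomial in $\xi$ exactly when $\partial F$ has an edge of weight at most $\theta$. In that case its value is nonzero w.h.p. Binary search on $\theta$ finds the edge.

For part 2, regard the weights as distinct nonzero field elements and pipeline the sums for $\varphi(y)=y,y^2,\dots,y^{2s}$. Two different sets of size at most $s$ cannot have the same sums, by the Vandermonde determinant applied to their symmetric difference. The root broadcasts the set of size at most $s$ with these sums, if there is one. ∎

We merge rooted trees, called *fragments*, by *star merging*. In each phase some fragments are active. Each active fragment finds its lightest outgoing edge in $E'$ and tosses a coin. On tails, it attaches itself through that edge, provided the fragment at the other end is inactive or tossed heads.

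In both our uses, an active fragment has an outgoing edge and an inactive fragment stays inactive. Each active fragment is thus absorbed with probability at least $1/4$ per phase. W.h.p. none is left after $O(\log n)$ phases, which cost $\tilde O(n)$ messages.

### 3.2 Constructing a Sparse Subgraph

A node *probes* an edge by sending a special message over it, so both endpoints know which edges have been probed. Put $\ell=10\lceil\log_2 n\rceil+4$.

We use the following property of exponential-shift clustering [18, 19]. A graph $H$ can be partitioned, in $O(\alpha\ell\log n)$ rounds and with $O(|E(H)|)$ messages, into clusters that w.h.p. have spanning trees of depth $O(\alpha\ell\log n)$. For each node, the probability that its radius-$\ell$ ball in $H$ meets two clusters is $O(1/\alpha)$.

**Procedure Sparsify$(\alpha,s)$**, for an integer $1\le s\le n$:

1. Every node $v$ probes $\min\{\deg v,s\}$ of its edges.
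2. Every node probes each of its edges independently with probability $1/\alpha$. Let $H$ be the graph of edges probed so far.
3. Cluster $H$. Every node within $H$-distance $\ell$ of another cluster probes all its edges.
4. Every cluster applies Lemma 1(2) to the unprobed edges and probes the edges on its list.
5. Run star merging from the clusters, where $E'$ is the set of edges still unprobed. A fragment is active if it has an outgoing edge in $E'$.

The output $K$ consists of the probed edges and the edges used for merging. Call an edge of $G$ *long* if its endpoints are at distance more than $\ell$ in $H$. The next proof is in the style of the sampling lemma of Karger, Klein, and Tarjan [13].

**Lemma 2.** *W.h.p. there are $O(\alpha n\log n/s)$ long edges.*

*Proof.* Let $H_0$ be the graph probed in Step 1. Among the nodes of degree greater than $s$, take a maximal set of *centers* at pairwise $H_0$-distance at least three. Their neighborhoods in $H_0$ are disjoint, so there are at most $n/s$ centers. Assign every node of degree greater than $s$ to a center within distance two. Both endpoints of every edge outside $H_0$ are assigned.

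Scan the edges outside $H_0$, building a graph $J$ on the centers that is initially empty. Call the current edge *critical* if the centers of its endpoints are at distance more than $2\lceil\log_2n\rceil$ in $J$. If it is critical and was probed in Step 2, join these centers in $J$.

Each edge of $J$ corresponds to a path of length at most five in $H$. Hence every long edge is critical. The girth of $J$ exceeds $2\log_2n$, so $J$ has $O(n/s)$ edges. Given the earlier part of the scan, each critical edge adds an edge to $J$ with probability at least $1/\alpha$. By a Chernoff bound, w.h.p. there are $O(\alpha(n/s+\log n))$ critical edges. ∎

**Lemma 3.** *W.h.p., Sparsify takes $\tilde O(\alpha+s+\alpha^2n/s^2)$ rounds and $K$ has diameter $\tilde O(\alpha D+\alpha^2n/s^2)$. The expected number of messages, and hence of edges of $K$, is $\tilde O(m/\alpha+ns)$.*

*Proof.* The expected size of $H$ is $O(ns+m/\alpha)$. The nodes that must probe in Step 3 are identified by flooding in $H$ from the cluster boundaries. They probe $O(m/\alpha)$ edges in expectation. Steps 4 and 5 cost $\tilde O(ns)$ messages.

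After Step 3, every unprobed edge between two clusters is long. Call a cluster *open* if it still has an unprobed outgoing edge after Step 4. An open cluster has more than $s$ long outgoing edges. By Lemma 2, the number of open clusters is at most $f=O(\alpha n\log n/s^2)$.

Only open clusters merge in Step 5. All fragments therefore have depth $\tilde O(\alpha(1+f))$, and the phases can be scheduled using this known bound. This gives the running time.

At the end, every edge between different fragments belongs to $K$. Any two nodes are therefore connected in $K$ through at most $D+1$ distinct fragments. These contain at most $D+1+f$ clusters, each of diameter $\tilde O(\alpha)$. ∎

### 3.3 Computing the MST

The last stage follows [20, 7, 11].

**Lemma 4.** *Given a spanning subgraph $K$ of diameter $\Delta$, the MST of $G$ can be computed w.h.p. in $\tilde O(\Delta+\sqrt n)$ rounds with $\tilde O(|E(K)|)$ messages.*

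*Proof.* Elect a leader in $K$, using $O(\Delta)$ rounds and $\tilde O(|E(K)|)$ messages [16]. The leader builds a BFS tree of $K$, of depth $h$, and announces $\sigma=\max\{h,\lceil\sqrt n\rceil\}$ and a starting round.

Run star merging from single nodes with $E'=E$, where a fragment is active while it has fewer than $\sigma$ nodes. A phase increases the maximum depth by at most $\sigma$. We obtain at most $n/\sigma$ *base fragments*, which are subtrees of the MST of depth $O(\sigma\log n)$.

The leader now carries out $O(\log n)$ Borůvka phases, keeping track of which base fragments have merged. To evaluate a sum of Lemma 1(1) for every merged fragment, it sends each base fragment the appropriate pair $(\theta,\xi)$ and adds up the replies. With pipelining on the BFS tree, one such exchange takes $\tilde O(\sigma+n/\sigma)$ rounds and $O(n+hn/\sigma)=O(n)$ messages. The edges found are announced, and the base fragments at their ends reported, in the same way. There are $O(\log^2n)$ exchanges. ∎

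**Theorem 1.** *Let $1\le\alpha\le\sqrt n$. With distinct weights, the MST can be computed w.h.p.*

1. *in $\tilde O(\alpha(D+\sqrt n))$ rounds with $\tilde O(m/\alpha+\alpha^{1/2}n^{5/4})$ expected messages;*
2. *in $\tilde O(D+\alpha\sqrt n)$ rounds with $\tilde O(\min\{m,n^{3/2}/\alpha\})$ expected messages.*

*Proof.* All nodes halt after a fixed polynomial number of rounds, so failures contribute negligibly to the expectations. Part 1 follows from Lemmas 3 and 4 with $s=\lceil\alpha^{1/2}n^{1/4}\rceil$.

For part 2, take $s=\lceil\sqrt n/\alpha\rceil$ and omit Steps 2–4. As clusters, use the components of the graph of edges probed by nodes of degree greater than $s$. Each component elects a leader and builds a BFS tree.

On a shortest path in a component, at least every second node has $s$ or more neighbors in the component, and no node is adjacent to more than three nodes of the path. The diameters of the components therefore sum to $O(n/s)$. Singleton components have no unprobed edges. Thus Step 5 takes $\tilde O(n/s)$ rounds, and $K$ has diameter $O(D+n/s)$ and $O(\min\{m,ns\})$ edges. Now apply Lemma 4. ∎

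## 4 The Lower Bound

**Theorem 2.** *There is a constant $c>0$ such that the following holds whenever $1\le\alpha\le cD$ and $2n\le m\le cn^2/(\alpha^6D)$. Consider networks with $n$ nodes, at most $m$ edges, diameter at most $D$, and distinct weights. Suppose that on each of them, with probability at least $3/4$, an algorithm outputs the MST within $\alpha D$ rounds and $M$ messages. Then*
$$M=\Omega\left(\frac{m}{\alpha\log n}\right).$$
*This holds even if the nodes know $m$ and $D$ and share their coins.*

**Corollary 1.** *Consider Monte Carlo MST algorithms for networks with distinct weights, $n$ nodes, and at most $m$ edges, where $m\ge2n$. For running time $\tilde O(D+\sqrt n)$, the optimal worst-case expected number of messages is $\tilde\Theta(\min\{m,n^{3/2}\})$. For running time $\tilde O(\alpha(D+\sqrt n))$, it is $\tilde\Theta(m/\alpha)$ throughout range (1).*

*Proof.* The upper bounds are in Theorem 1. For the lower bounds, apply Theorem 2 with $D=\sqrt n$, slowdown $\alpha'=\alpha\operatorname{polylog}n$, and edge bound $\min\{m,cn^{3/2}/\alpha'^6\}$. The proof below uses only success probability $2/3$, so Markov's inequality converts expected bounds into the required form. ∎

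### 4.1 Proof of Theorem 2

**The Lower Bound Graph.** Let $k$ be the least odd integer with $k\ge64\alpha$, and put
$$g=2\lfloor D/16\rfloor,\qquad t=1000k,\qquad r=t^2+1,\qquad q=\lfloor\sqrt{m/(2g)}\rfloor .$$
For small $c$, the hypotheses give $g\ge D/16$, $\alpha D\le n$, and $q=\Omega(\alpha^3/\sqrt c)$.

A *gadget* has layers $0,\dots,k$. Each layer consists of $q$ *groups* of $r$ nodes. The gadget has $q^2$ edges, one for each *label* $z=(i,i')\in[q]^2$. Edge $z$ has one endpoint in group $i$ of an even layer and the other in group $i'$ of an odd layer. Consequently there are no parallel edges.

The *ordinary placement* of a label $z$ is as follows. Choose a layer $h_z\in\{1,\dots,k-1\}$ and a sign $x_z\in\{\pm1\}$ uniformly. One endpoint, the *anchor*, is a uniformly random node of the appropriate group in layer $h_z$. The other, the *free endpoint*, is a uniformly random node of the appropriate group in layer $h_z+x_z$.

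In each gadget, one uniformly chosen label is the *shortcut*. Its endpoints are uniformly random nodes of the appropriate groups in layers $0$ and $k$. All other labels get the ordinary placement. All choices are independent.

Arrange $g$ gadgets in a ring, giving $g(k+1)$ layers in cyclic order. For each layer add a *hub* adjacent to all its nodes, and join consecutive hubs in a cycle. This uses $O(gkqr)=O(\alpha^3\sqrt{mD})$ nodes, which is at most $n$ for small $c$. Attach leaves to one hub to reach exactly $n$ nodes.

The edges at hubs form the *scaffold*, a connected spanning subgraph with $n$ edges. The network has $n+gq^2\le m$ edges. A gadget can be crossed in four hops using its shortcut, so the diameter is at most $4g+2(k+1)\le D$.

Fix the identifiers. Give every label of every gadget its own fixed weight, and give the scaffold edges distinct smaller weights. Take two opposite edges $e,e'$ of the hub cycle, and make $e$ heavier than all cycle edges other than $e'$. The network has two versions, which differ only in whether $e'$ is just lighter or just heavier than $e$. Edge $e$ belongs to the MST in exactly one version.

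Ports are numbered in order of weight. The input of a gadget node is thus determined by the set of labels it holds.

#### 4.1.1 Part 1: Randomly Partitioned Inputs

In this part logarithms are natural. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

Let $L$ be a set of $N$ labels. A *hand* is a vector in $\{-1,0,1\}^L$. In a *random deal* to $r$ players, each label $z$ independently receives a uniform sign $x_z$ and a uniform holder. The hand $X_j$ of player $j$ equals $x_z$ at the labels $z$ that $j$ holds, and is zero elsewhere.

**Lemma 5.** *Let $t\ge2$ and $r=t^2+1$. Let $\Pi$ be a function on all $r$-tuples of hands, each of whose fibers is a product set $A_1\times\dots\times A_r$. For a random deal, put $\tau=\Pi(X_1,\dots,X_r)$. Then*
$$B:=\sum_{z\in L}\mathbb E\,\big|\mathbb E[x_z\mid\tau]\big|\ \le\ 20H(\tau)+\frac{5N}{t}.$$

We construct a distribution on tuples of hands in which labels can be lost or duplicated. If $B$ were large, a typical fiber would be more likely under this distribution than under a random deal. This is impossible, because the fibers are disjoint.

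*Proof.* **Choosing roles.** Designate one player $o$ as the *donor*. Divide the others into $t$ *teams* of size $t$, and choose a *captain* $c_i$ in team $i$. Let $W_i$ be the sum of the hands of team $i$, let $W_0=X_o$, and write $W=(W_0,\dots,W_t)$. We claim that the roles can be chosen so that
$$\Lambda:=\sum_{i=1}^t\Big(I(X_{c_i};\tau\mid W)+I(X_{c_i};\tau\mid X_{c_i}+X_o)\Big)\le\frac{5H(\tau)}t. \tag{2}$$
Choose the roles uniformly at random. We bound the expectation of each of the two sums.

For the first sum we use an entropy inequality of the type studied in [4]. Let $p$ be a distribution on $[t]$ and put $u=1/t$. Using $\ln y\le y-1$ and then Pinsker's inequality,
$$\sum_j\mathrm{KL}\big(\mathrm{Ber}(p_j)\,\|\,\mathrm{Ber}(u)\big)\le\mathrm{KL}(p\,\|\,\mathrm{unif})+\sum_j\frac{(p_j-u)^2}{1-u}\le3\,\mathrm{KL}(p\,\|\,\mathrm{unif}).$$
This extends to an arbitrary distribution of the holders of many labels. Expand each player's divergence label by label with the chain rule. By convexity, conditioning on the holders of all earlier labels can only increase each term, and the displayed inequality then applies to each label. Hence
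$$\sum_{j\in\text{team }i}I(X_j;\tau\mid W)\le3\,I\big((X_j)_{j\in\text{team }i};\tau\mid W\big).$$
The teams are independent given $W$. Since fibers are products, they are also independent given $(W,\tau)$. The mutual informations on the right therefore sum to at most $H(\tau)$. Thus the first sum in (2) has expectation at most $3H(\tau)/t$.

For the second sum, take $\lfloor r/2\rfloor\ge t^2/2$ disjoint pairs of players. Condition on the sum of the hands of each pair and on any unpaired hand. The pairs split their labels independently. This remains true given $\tau$, and the law of each split then depends only on $\tau$ and that pair's sum. So the quantities $I(X_j;\tau\mid X_j+X_{j'})$ add up to at most $H(\tau)$ over these pairs. A uniformly random pair thus contributes at most $2H(\tau)/t^2$ in expectation. This proves (2), and we fix such roles.

**A second distribution.** Given $\rho\in\{\pm1\}^L$ and a deal, call a label $z$ *aligned* if $x_z=\rho_z$. Let $U_i$ be the set of aligned labels held by $c_i$ or by the donor.

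An *exchange* is the following operation. For each $i$ separately, starting from the original deal, split $U_i$ anew between $c_i$ and the donor, keeping the signs. Let $W_i'$ be the resulting sum of team $i$, and put $W_0'=W_0$. In $W'=(W_0',\dots,W_t')$, a label of the donor may appear several times, and a label of a captain may be missing.

Let $Q^\rho$ be the law of $W'$ when the deal is random and the new splits are uniform and independent. Let $Q$ be the average of $Q^\rho$ over all $\rho$. Both are product distributions over the labels, so the ratio $Q(W')/Q^\rho(W')$ has one factor per label. Put $a=1/(4t)$. There are three cases.

- If the label appears in $W_0'$, its factor is at least $1/2$.
- If the label is missing, its factor is $1$, since this has probability $t/(4r)$ for either value of $\rho_z$.
- Otherwise the label appears in exactly one team, with some sign. Under $Q^\rho$ this has probability $(1-2a)t/(2r)$ if the sign is $\rho_z$, and $t/(2r)$ if it is not. The factor is $(1-a)/(1-2a)\ge1/(1-a)$ or $1-a$, respectively.

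Put $\lambda=-\ln(1-a)\ge1/(4t)$. In the original deal, let $n_0$ be the number of labels held by the donor, and $n_1$ the number held by the donor or a captain. Every outcome of an exchange satisfies
$$\ln\frac{Q(W')}{Q^\rho(W')}\ge\lambda\big(\langle\rho,x\rangle-n_1\big)-n_0\ln2. \tag{3}$$

We extend $Q$ to tuples of hands. The donor receives $W_0'$, and team $i$ distributes the signed labels of $W_i'$ uniformly and independently among its players. Write $P$ for the law of a random deal, which arises from $W$ in the same way.

**Comparing the probabilities of a fiber.** Fix a value $\tau$ of positive probability, with fiber $R=\prod_jA_j$. Let $\mu$ be the law of the deal given $\tau$, which is uniform on the deals in $R$. Let $\rho_z$ be the sign of $\mathbb E_\mu x_z$, chosen arbitrarily if this is zero.

Draw a deal from $\mu$ and perform an exchange. This time, choose the $i$-th split uniformly among those that keep the hands of $c_i$ and $o$ in $A_{c_i}$ and $A_o$, independently for each $i$. Let $\nu$ be the law of $W'$. For each fixed $i$, this step resamples part of the deal from its conditional law under $\mu$. Therefore $W_i'$ has the same law as $W_i$ has under $\mu$.

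Let $f_i(W_i)$ be the probability that a uniform distribution of $W_i$ within team $i$ gives each of its players $j$ a hand in $A_j$. Let $f_0$ be the indicator of $A_o$. Then $P(R)=\mathbb E_P\prod_if_i(W_i)$ and $Q(R)=\mathbb E_Q\prod_if_i(W_i')$. The Gibbs variational principle gives
$$\ln Q(R)\ge\sum_i\mathbb E_\nu\ln f_i(W_i')-\mathrm{KL}(\nu\|Q),$$
$$\ln P(R)=\sum_i\mathbb E_\mu\ln f_i(W_i)-\mathrm{KL}(\mu_W\|P_W),$$
where $\mu_W$ and $P_W$ are the laws of $W$. The two sums are equal, so
$$\ln\frac{Q(R)}{P(R)}\ge\mathbb E_\nu\ln\frac{Q(W')}{Q^\rho(W')}-\Big(\mathrm{KL}(\nu\|Q^\rho)-\mathrm{KL}(\mu_W\|P_W)\Big). \tag{4}$$

In the experiments defining $\nu$ and $Q^\rho$, the outcome $W'$ is the same function of $W$, the captains' original hands, and the new splits. By data processing and the chain rule, $\mathrm{KL}(\nu\|Q^\rho)$ is at most the sum of three contributions.

1. The variable $W$ contributes $\mathrm{KL}(\mu_W\|P_W)$.
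2. The captains' hands are independent given $W$ in both experiments. Averaged over $\tau$, they contribute $\sum_iI(X_{c_i};\tau\mid W)$.
3. The new splits are conditionally independent. The $i$-th has the law that $\mu$ gives to the split of $U_i$, given $X_{c_i}+X_o$ and the split of the pair's other labels. By the chain rule, its expected divergence from uniform is at most that of the pair's whole split given $X_{c_i}+X_o$. Averaged over $\tau$, the latter is $I(X_{c_i};\tau\mid X_{c_i}+X_o)$.

The expression in large parentheses in (4) therefore has average at most $\Lambda$.

**Averaging.** The fibers are disjoint, so Jensen's inequality gives
$$\mathbb E_\tau\ln\frac{Q(R)}{P(R)}\le\ln\sum_RQ(R)\le0.$$
Also $\mathbb E\langle\rho,x\rangle=B$, $\mathbb En_0=N/r$, and $\mathbb En_1=(t+1)N/r$. Combining (2), (3) and (4),
$$0\ge\lambda\Big(B-\frac{(t+1)N}r\Big)-\frac{N\ln2}r-\frac{5H(\tau)}t .$$
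Hence $B\le20H(\tau)+(t+1+4t\ln2)N/r\le20H(\tau)+5N/t$. ∎

#### 4.1.2 Part 2: Hiding the Shortcut

Consider one gadget. Fix the algorithm's coins, the version of the network, and all other gadgets. Hubs do not count as gadget nodes.

Record each message sent by a node of this gadget in the first $\alpha D$ rounds as a tuple (round, sender, edge weight, content). Sort the tuples lexicographically. For a parameter $M_0$, the *transcript* $\tau$ is this list, truncated after $M_0$ entries.

To apply Lemma 5, we define $\tau$ even when the gadget nodes hold arbitrary sets of labels. A message sent on a label is delivered to every other holder of that label. If several arrive on one label in one round, the receiver keeps the one from the smallest sender. A node stays silent whenever the algorithm prescribes no legal action for it.

**Lemma 6.** *The fibers of $\tau$ are product sets over the gadget nodes. If the inputs of all nodes outside a set $S$ are fixed, then $\tau$ is determined by its sublist of messages sent from $S$.*

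*Proof.* Fix a transcript. Its *horizon* is the position of its last entry in the sorting order if it has $M_0$ entries, and the end of the last round otherwise. The transcript determines the behavior of the rest of the network up to the horizon. Together with the input of a gadget node $v$, it thus determines what $v$ receives before the horizon's round.

Let $A_v$ be the set of inputs on which $v$, receiving these messages, sends exactly the messages attributed to it up to the horizon. By induction on rounds, the fiber is $\prod_vA_v$.

For the second claim, simulate the nodes outside $S$ round by round, and read the messages of $S$ from the sublist. ∎

**Lemma 7.** *The probability that the transcript contains a message on the shortcut is at most*
$$O\left(\frac{k(M_0\log n+q)}{q^2}\right)+\frac1{100}.$$

*Proof.* First give every label the ordinary placement. Let $Y$ be the list of all anchors, and put $\beta_z=\mathbb E\,|\mathbb E[x_z\mid Y,\tau]|$.

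A *block* consists of the groups with one fixed number in all layers of one fixed parity. The $2q$ blocks partition the gadget, and $Y$ determines the block of each free endpoint. Fix a block $S$. Condition on $Y$ and on all free endpoints outside $S$. Let player $j\in[r]$ consist of the $j$-th node of every group in $S$.

The free endpoints in $S$ now form a random deal to these players, with signs $x_z$. Any hand of a player specifies inputs for its nodes. By Lemma 6, Lemma 5 applies.

Let $\tau_S$ be the sublist of messages sent from $S$. By Lemma 6, the conditional entropy of $\tau$ is at most $H(\tau_S)$. A prefix-free encoding gives $H(\tau_S)\le O(\log n)\,\mathbb E|\tau_S|+1$. Dropping the conditioning on the other free endpoints can only decrease the expected absolute biases. Summing over the blocks, we obtain
$$\sum_z\beta_z\le O(M_0\log n+q)+\frac{5q^2}t. \tag{5}$$

Now fix $z$, and let $Y_{-z}$ list the anchors of the other labels. For layers $a,b$ of opposite parity, let $P_{a,b}=P_{b,a}$ be the law of $(Y_{-z},\tau)$ when the endpoints of $z$ are uniform in its groups in layers $a$ and $b$, and all other labels are ordinary.

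The number $\beta_z$ is the total variation distance between the laws of $(Y,\tau)$ given $x_z=1$ and given $x_z=-1$. Forget the anchor of $z$, except for its layer $h_z$. This gives
$$\beta_z\ge\frac1{k-1}\sum_{h=1}^{k-1}\mathrm{TV}(P_{h-1,h},P_{h,h+1})\ge\frac{\mathrm{TV}(P_{0,1},P_{k-1,k})}{k}. \tag{6}$$

Given $Y_{-z}$, the inputs of the even layers are independent of the inputs of the odd layers. By Lemma 6, for even $a$ and odd $b$ the probability of an outcome $\omega$ therefore factors as $P_{a,b}(\omega)=\phi_a(\omega)\psi_b(\omega)$. In particular,
$$P_{0,1}(\omega)\,P_{k-1,k}(\omega)=P_{0,k}(\omega)\,P_{k-1,1}(\omega).$$

Let $\mathcal U$ be the set of outcomes with no message on $z$. Outside $\mathcal U$ the left side vanishes, because the sender of such a message cannot lie both in layers $\{0,1\}$ and in layers $\{k-1,k\}$. By (6) and Cauchy–Schwarz,
$$1-k\beta_z\le\sum_\omega\sqrt{P_{0,1}(\omega)P_{k-1,k}(\omega)}=\sum_{\omega\in\mathcal U}\sqrt{P_{0,k}(\omega)P_{k-1,1}(\omega)}\le\sqrt{P_{0,k}(\mathcal U)}.$$
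Thus $1-P_{0,k}(\mathcal U)\le2k\beta_z$. The law $P_{0,k}$ is exactly the one obtained when $z$ is the shortcut. Average over $z$, and use (5) and $10k/t=1/100$. ∎

#### 4.1.3 Putting Everything Together

Draw the gadgets and the coins, and run the algorithm on both versions of the network. If each run succeeds with probability at least $2/3$, then both succeed with probability at least $1/3$. Suppose that they do.

Initially only the endpoints of $e'$ have different views in the two runs. The view of another node can begin to differ only when a neighbor whose view already differs sends it a message in at least one run. The endpoints of $e$ give different outputs. Hence some path of at most $\alpha D\le gk/4$ edges leads from $e'$ to $e$, and each of its edges carries a message in at least one run.

The ends of this path are at least $gk/2$ layers apart on the ring. A shortcut advances $k$ layers, and any other edge advances at most one. So the path contains at least $g/4$ shortcuts. In particular, $M\ge g/8$.

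Put $M_0=\lceil16M/g\rceil=O(M/g)$. In each run, at most $g/16$ gadgets send more than $M_0$ messages. Therefore at least $g/8$ gadgets have a message on their shortcut in their transcript in at least one run.

Taking expectations, for some gadget and some version this event has probability at least $\frac13\cdot\frac g8\cdot\frac1{2g}=\frac1{48}$. By Lemma 7,
$$k(M_0\log n+q)=\Omega(q^2).$$
Since $k/q=O(\sqrt c)$, for small $c$ this gives $M_0=\Omega(q^2/(k\log n))$. Therefore
$$M=\Omega\left(\frac{gq^2}{k\log n}\right)=\Omega\left(\frac m{\alpha\log n}\right).\qquad∎$$

The only property of MST used here is that an output depends on one bit held on the opposite side of the ring. Theorem 2 therefore also holds for broadcasting one bit in networks with unique edge identifiers. For example, take $\alpha$ constant and $D$ a sufficiently large constant. Then broadcast in $\alpha D$ rounds requires $\Omega(n^2/\log n)$ messages in the worst case.

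### 4.2 Ties and Las Vegas Algorithms

The savings in Theorem 1 require both distinct weights and the possibility of error. The two proofs below adapt the dumbbell argument of [16] and the fooling-set argument for equality.

**Proposition 1.** *Let $n$ and $m$ be even, with $n$ large and $10n\le m\le n^2/20$. Consider networks with $n$ nodes and at most $m$ edges.*

1. *If one pair of edges may have equal weights, every Monte Carlo MST algorithm needs $\Omega(m)$ messages.*
2. *With distinct weights, every Las Vegas MST algorithm with polynomial expected time needs $\Omega(m/\log n)$ expected messages.*

*Proof.* For part 1, take two copies of a 2-edge-connected graph with $n/2$ nodes and $m/2$ edges, with disjoint identifiers. In each copy choose a uniformly random edge and uniformly random distinct weights from $[n^5]$. Condition on the two chosen edges having equal weight. With probability $1-o(1)$ there is no other tie. Within each copy, the chosen edge is still independent of the weights.

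Replace the chosen edges by two edges between the copies, with the same ports and weight. Until a message crosses, each copy runs as it would alone. The probability that the run has a crossing and at most $M$ messages is therefore at most $4M/m$.

With probability at least $1-2n/m$, neither chosen edge is in the MST of its copy. Every MST of the whole network then contains exactly one of the new edges. To be correct without a crossing, the first copy running alone must produce outputs that disagree on the chosen edge and on no other edge. This has probability at most $2/m$. The probability of success within $M$ messages is thus at most $4M/m+1/5+o(1)$.

For part 2, put $q=\lfloor\sqrt{m/2}\rfloor$. Take nodes $u_{i,b},v_{i,b}$ for $i\in[q]$ and $b\in\{0,1\}$. Join all nodes with index $b$ to a hub $h_b$, and pad with leaves to $n$ nodes. For $x,y\in\{0,1\}^{q\times q}$, add for each $(i,j)$ an edge of fixed weight between $u_{i,x_{ij}}$ and $v_{j,y_{ij}}$. Finally add $h_0h_1$ as the heaviest edge. It is in the MST exactly when $x=y$.

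Let $T$ and $M$ bound the expected time and number of messages. By Markov's inequality, the coins can be fixed so that at least half of the inputs $(x,x)$ take at most $4T$ rounds and $4M$ messages. These inputs have pairwise different message lists. Indeed, if $(x,x)$ and $(y,y)$ had the same list, then $(x,y)$ would have it too, and the hubs would err. Hence $2^{q^2-1}\le n^{O(M+1)}$. ∎

## 5 Conclusions

Assuming distinct weights changes the complexity of distributed MST. Monte Carlo algorithms can then use $\tilde O(n)$ messages, but in the worst case optimal time costs $\tilde\Theta(\min\{m,n^{3/2}\})$ messages. In range (1), a slowdown by a factor $\alpha$ saves a factor $\alpha$ in messages and no more, up to polylogarithmic factors.

We have not determined the tradeoff for polynomial $\alpha$ outside range (1). For denser networks, the obstacle in our construction is that it reserves $r^2$ pairs of nodes for each label to keep the graph simple. Our bounds also leave open whether $\tilde O(\sqrt n)$ rounds and $\tilde O(n)$ messages are achievable together on networks with distinct weights and polylogarithmic diameter.
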